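\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Gradients, function values and ensemble size]{The optimal trade-off between gradients, function values and ensemble size in Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Langevin Monte Carlo (LMC) computes one gradient per particle in every step. Ensemble versions of the method try to produce the same trajectories while replacing most of these gradients by function values that the particles share. We determine how far any such replacement can go. Let the potential be smooth and strongly convex on $\RR^d$, let the stepsize be $h\le 1/d$, and suppose that $N$ independent LMC trajectories are to be reproduced in law over unit time, with at most $g$ gradients per particle. We prove that the least possible number of evaluations per particle is
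\[
\sqrt d+\frac{d}{1+g+\log N}
\]
up to powers of $\log(d/h)$, for all $N\le\exp(d/\log^6d)$.

Thus an ensemble of $N$ particles is worth about $\log N$ gradients per particle, and no ensemble in this range brings the cost below about $\sqrt d$. The lower bound holds for all adaptive algorithms with exact oracles. For the underdamped Langevin diffusion the same argument gives the exponent $1/3$, which is the exponent of a recent simulation algorithm.
\end{abstract}

\maketitle

\section{Introduction}
Bayesian inference, data assimilation and molecular simulation all call for samples from a density
\[
p(x)\propto e^{-f(x)}\,,\qquad x\in\RR^d\,,
\]
whose potential $f$ is expensive to evaluate and often more expensive to differentiate. Throughout the paper we fix $0<\mu<1<L$ and work with the class
\[
\cF=\{f\in C^2(\RR^d):\ \mu I\preceq\nabla^2f\preceq LI,\ \nabla f(0)=0\}\,.
\]
The constants $c,C$ depend only on $\mu$ and $L$.

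A standard tool for this task is Langevin Monte Carlo (LMC). It follows a discretized diffusion whose equilibrium is $p$, and its convergence is well understood~\cite{DK}. It also needs a full gradient for every particle at every step.

Ensemble methods offer a way around this cost. When many particles evolve together, the values of $f$ at some of them say something about the gradient at the others. This idea drives the ensemble Kalman sampler~\cite{GHLS}, Gaussian process ensembles~\cite{DDSW} and ensemble gradient inference~\cite{STW}.

Ding and Li~\cite{DL} made it rigorous for LMC with a general smooth potential. Their Constrained Ensemble LMC (CEnLMC) replaces the gradient by finite differences between neighbors wherever this is stable. For $h\le\min\{1/L,1/d\}$ they show that its $N$ particles stay close to $N$ independent LMC trajectories, and that the fraction of steps using a true gradient can be made small as $N\to\infty$. Their bounds need an ensemble that is exponentially large in both $d$ and $1/h$. They place the method between zeroth and first order, and they leave open whether the information in the ensemble can be used more efficiently.

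Three resources are in play: gradients, function values and particles. We ask at what rates they can be exchanged. Suppose an algorithm must reproduce $N$ independent LMC trajectories in law, and spends $g$ gradients and $v$ function values per particle and unit time. LMC itself has $g=1/h$, and CEnLMC has $v=1/h$. Our answer has two matching parts.
\begin{itemize}
\item For every $g$ and $N$ we construct an algorithm with
\[
v=\widetilde O\Big(\sqrt d+\frac d{1+g+\log N}\Big)
\]
(Theorem~\ref{thm:upper}). It predicts the gradient, from an old gradient or from a model paid for by the whole ensemble, and then uses function values to remove the effect of the prediction error. The hidden logarithms do not involve $N$.
\item No algorithm has a smaller total $g+v$, up to powers of $\log d$, as long as $\log N\le d/\log^6d$ (Theorem~\ref{thm:lower}). The algorithm may query anywhere, share all answers among its particles, and compute with exact real numbers.
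\end{itemize}
Two consequences bear on the ensemble approach. First, about one function value per step already suffices to reproduce LMC with no gradients and \emph{no neighbors}. Second, an ensemble of polynomial size saves at most logarithmic factors, however it is used.

The upper bound builds on earlier work. Rejection sampling on path space with Poisson estimators is due to Beskos, Papaspiliopoulos and Roberts~\cite{BR,BPR}. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR} brought such estimators to high-dimensional sampling, and we use their form of the acceptance step. Chen, Chewi, Rakhlin and Zhang~\cite{CCRZ} simulate diffusions from gradient queries and obtain $\widetilde O(d^{1/3})$ queries with the underdamped dynamics. The endpoint $g\approx\sqrt d$ of our upper bound is a discrete overdamped analogue of their method, and we claim no new idea for it. The endpoint $g=0$, $N=1$ is suggested by the Langevin limit of random walk Metropolis~\cite{RGG}; see also~\cite{ALPW}. Our contributions are the trade-off between these endpoints, its dependence on $N$, and above all the lower bound.

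The closest lower bound that we know is that of Cao, Lu and Wang~\cite{CLW}. It concerns the strong error for the underdamped dynamics driven by a prescribed Brownian motion, so it does not apply to algorithms that choose their own noise, such as rejection samplers. The optimality results of Blanchet, Jin and Liu~\cite{BJL} for exact simulation concern the horizon and the number of observations. Our argument gives a polynomial dependence on the dimension for simulation in law. In Appendix~\ref{app:kinetic} it also shows that the exponent $1/3$ of~\cite{CCRZ} cannot be lowered by a better simulation of the underdamped trajectories.

We stress that the task is to reproduce trajectories. This is the route by which CEnLMC inherits the guarantees of LMC, and it is what one needs for time correlations and other dynamical quantities. Producing only a sample from $p$ is easier. There, $\widetilde O(d^{1/5})$ gradients suffice for high accuracy~\cite{CCLZ}. At condition number $2$ and constant accuracy, $d^{o(1)}$ gradients suffice~\cite{OAI}, and the lower bounds in~\cite{CDLLN,OAI} are logarithmic in $d$. Our result therefore separates the two tasks by a power of $d$.

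Section~\ref{sec:ingredients} fixes the cost model and recalls the acceptance step. Section~\ref{sec:alg} presents the algorithm and the two theorems, and Section~\ref{sec:examples} spells out three special cases. The proofs are collected in Section~\ref{sec:proof}.

\section{Two main ingredients}\label{sec:ingredients}

\subsection{LMC and the cost of reproducing it}
An LMC trajectory is the vector $z=(z^0,\dots,z^M)$ defined by
\begin{equation}\label{eq:lmc}
z^{m+1}=z^m-h\nabla f(z^m)+\sqrt{2h}\,\xi^m\,,
\end{equation}
where $z^0,\xi^0,\xi^1,\dots$ are independent $\mathcal N(0,I_d)$ vectors. We assume $d\ge2$, $T=Mh\ge1$ and, as in~\cite{DL}, $h\le\min\{1/L,1/d\}$.

A \emph{value query} at $x$ returns $f(x)$, and a \emph{gradient query} returns $(f(x),\nabla f(x))$. An algorithm makes queries adaptively, using any randomness and any computation, and outputs $N$ trajectories $x_1,\dots,x_N$. It has \emph{cost} $(g,v)$ if, for every $f\in\cF$, the expected numbers of gradient and value queries are at most $gNT$ and $vNT$. It has \emph{error} $\epsilon$ if, for every $f\in\cF$, its output can be coupled with independent LMC trajectories $z_1,\dots,z_N$ so that
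\begin{equation}\label{eq:error}
\frac1N\sum_{i=1}^N\PP(x_i\ne z_i)\le\epsilon\,.
\end{equation}
For $N=1$ this is the total variation distance on path space. For general $N$ it says that, on average, all but a fraction $\epsilon$ of the particles are true independent LMC particles.

\subsection{Rejection sampling with an estimated weight}
Write $[t]$ for the point of $[-1,1]$ nearest to $t$. The following device is from~\cite{BPR,CCDR}.

\begin{lemma}\label{lem:coin}
Let $\xi\sim\pi$, and suppose that, given $\xi$, we can draw independent copies of a real random variable $\widehat\Lambda$. Draw $\nu\sim\mathrm{Poisson}(2)$ and accept $\xi$ with probability $\prod_{i\le\nu}(1+[\widehat\Lambda_i])/2$. Repeat until acceptance.

The expected number of copies used is at most $2e^2$. The output has law proportional to $e^{\bar\Lambda}\pi$, where $\bar\Lambda=\EE([\widehat\Lambda]\mid\xi)$. If $e^\Lambda\pi$ is a probability measure, its total variation distance from this law is at most
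\[
(e+\|e^\Lambda\|_{L^2(\pi)})\,\|\Lambda-\bar\Lambda\|_{L^2(\pi)}\,.
\]
\end{lemma}
\begin{proof}
By the generating function of $\nu$, the acceptance probability given $\xi$ is $e^{\bar\Lambda-1}\ge e^{-2}$. This gives the first two claims. The distance is at most $\EE|e^\Lambda-e^{\bar\Lambda}|\le\EE(e^\Lambda+e)|\Lambda-\bar\Lambda|$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Algorithms and properties}\label{sec:alg}
We never put an estimated gradient into the output. An estimate only serves to propose a block of steps, and function values decide whether the block is kept.

\subsection{Correcting a predicted gradient}
Let $y$ be the current position and let $b\in\RR^d$ be a prediction of $\nabla f(y)$. We propose $n$ steps with the constant force $b$:
\begin{equation}\label{eq:proposal}
x^0=y\,,\qquad x^{j+1}=x^j-hb+\sqrt{2h}\,\xi^j\,.
\end{equation}
Put $e_j=\nabla f(x^j)-b$. The law of $n$ LMC steps from $y$ has density $e^\Lambda$ with respect to the proposal, where
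\begin{equation}\label{eq:Lambda}
\Lambda=-\sqrt{\frac h2}\sum_{j<n}\ip{e_j}{\xi^j}-\frac h4\sum_{j<n}|e_j|^2\,.
\end{equation}

Sampling a single term of the first sum would be too noisy. We first regroup it by dyadic scales, in the manner of randomized multilevel estimators~\cite{RG}. For $1\le j<n$ let $w_j$ be the largest power of $2$ dividing $j$, and set
\[
\Xi_0=\sum_{i<n}\xi^i\,,\qquad \Xi_j=\sum_{j\le i<\min\{n,j+w_j\}}\xi^i\,,\qquad \bar w=\sum_{1\le j<n}w_j\le n\log_2(2n)\,.
\]
Starting from $i$, the map $i\mapsto i-w_i$ leads to $0$, and it visits $j\ge1$ exactly when $j\le i<j+w_j$. Hence
\[
\sum_{j<n}\ip{e_j}{\xi^j}=\ip{e_0}{\Xi_0}+\sum_{1\le j<n}\ip{e_j-e_{j-w_j}}{\Xi_j}\,.
\]
Draw, independently, an index $I$ with $\PP(I=j)=w_j/\bar w$, a uniform index $U\in\{0,\dots,n-1\}$ and $\zeta\sim\mathcal N(0,I_d)$. Then
\begin{equation}\label{eq:hat}
\widehat\Lambda=-\sqrt{\frac h2}\,\ip{e_0}{\Xi_0}-\sqrt{\frac h2}\,\frac{\bar w}{w_I}\ip{e_I-e_{I-w_I}}{\Xi_I}-\frac{nh}4\ip{e_U}{\zeta}^2
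\end{equation}
satisfies $\EE(\widehat\Lambda\mid\xi)=\Lambda$. For $n=1$ the middle term is absent.

Formula~\eqref{eq:hat} involves only four directional derivatives of $f$. We replace each $\ip{\nabla f(x)}{u}$ by $(f(x+\eta u)-f(x))/\eta$, with an error of at most $L\eta|u|^2/2$. One copy of $\widehat\Lambda$ then costs eight function values, whatever $n$ and $d$ are.

\begin{algorithm}[htbp]
\caption{$\textsc{Correct}(y,b,n,h)$}\label{alg:block}
\begin{algorithmic}
\Repeat
\State Draw $\xi^0,\dots,\xi^{n-1}$ and form the proposal~\eqref{eq:proposal}.
\State Draw $\nu\sim\mathrm{Poisson}(2)$ and $\nu$ copies of~\eqref{eq:hat}, computed by finite differences.
\State Accept with probability $\prod_{i\le\nu}(1+[\widehat\Lambda_i])/2$.
\Until{the proposal is accepted}
\State \textbf{Output:} $x^1,\dots,x^n$.
\end{algorithmic}
\end{algorithm}

\subsection{Where the prediction comes from}
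We will see that if $|\nabla f(y)-b|^2\le D$ and $D\ge\sqrt d$, then one call of Algorithm~\ref{alg:block} can cover a time of about $1/D$. The cost is therefore set by the squared prediction error. There are three natural predictions.
\begin{enumerate}
\item[(a)] The prediction $b=0$ has squared error about $d$.
\item[(b)] A gradient computed a time $1/g$ earlier has squared error about $d/g$.
\item[(c)] The ensemble can pool one function value per particle and train a common model $b_m$ of $\nabla f$ for each step $m$. This gives squared error about $d/\log N$.
\end{enumerate}

In (c) the law of $z^m$ is unknown, so we learn in the space of the Gaussian input $\omega=(z^0,\xi^0,\dots,\xi^{M-1})$. Fix an integer $k\ge1$ and run a number of pilot trajectories with finite difference gradients. From them, estimate the Hermite coefficients of degree at most $k$ of the map $\omega\mapsto(z^m,\nabla f(z^m))$, as in the low-degree algorithm of~\cite{LMN}. Call the resulting polynomial $(\widehat Z_m,\widehat F_m)$. Finally, choose an $L$-Lipschitz map $b_m:\RR^d\to\RR^d$ that minimizes
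\begin{equation}\label{eq:fit}
\|b_m(\widehat Z_m)-\widehat F_m\|_{L^2(\omega)}
\end{equation}
up to an additive $\sqrt{d/k}$. This last step needs no queries.

Algorithm~\ref{alg:main} uses the best of the three predictions. Its constants, the number of pilot trajectories and the step $\eta$ are fixed in Section~\ref{sec:pf-upper}.

\begin{algorithm}[htbp]
\caption{Corrected ensemble LMC}\label{alg:main}
\begin{algorithmic}
\State \textbf{Preparation:}
\State 1. Input: $h,M,N,\epsilon$ and the gradient budget $g$.
\State 2. Set $q=C\log(dM/\epsilon)$, $k=\lfloor \log N/(Cq)\rfloor$ and $K'=\max\{1,g,k\}$.
\State 3. Set $D=Cq(\sqrt d+d/K')$ and $s_*=c_0/(q^2D)$.
\State 4. If $K'<2$, use (a). Otherwise use (b) if $K'=g$, and train (c) if not.
\State \textbf{Run:} for each particle, draw $x^0\sim\mathcal N(0,I_d)$ and repeat until step $M$:
\State -- At the current step $m$, take $b=0$ in (a) and $b=b_m(x^m)$ in (c).
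\State \phantom{--} In (b), take $b=\nabla f(x^{m'})$, with $m'\le m$ the last multiple of $\lceil 2/(gh)\rceil$.
\State -- If $s_*\ge h$, append $\textsc{Correct}(x^m,b,n,h)$ with $n=\min\{\lfloor s_*/h\rfloor,M-m\}$.
\State -- If $s_*<h$, put $n'=\lceil h/s_*\rceil$ and call $\textsc{Correct}(x^m,b,1,h/n')$ independently $n'$ times.
\State \phantom{--} Add the $n'$ displacements to $x^m$ to obtain $x^{m+1}$.
\State \textbf{Output:} the $N$ trajectories.
\end{algorithmic}
\end{algorithm}

\subsection{Properties}
We first state what the algorithm saves, and then that nothing more can be saved.

\subsubsection{Accuracy and numerical saving}
\begin{theorem}\label{thm:upper}
For all $N\ge1$, $g\ge0$ and $0<\epsilon\le1/2$, Algorithm~\ref{alg:main} has error $\epsilon$ and cost $(g,v)$, training included, with
\[
v\le C\log^4\Big(\frac{dM}\epsilon\Big)\Big(\sqrt d+\frac d{1+g+\log N}\Big)\,.
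\]
\end{theorem}

\begin{remark}
With prediction (a) or (b), the arithmetic cost is that of LMC up to logarithmic factors. For (c) we count queries only, and we make no claim about the time needed to solve~\eqref{eq:fit}. To make all $N$ trajectories correct at once with probability $1-\epsilon$, replace $\epsilon$ by $\epsilon/N$.
\end{remark}

\subsubsection{Optimality}
\begin{theorem}\label{thm:lower}
Let $d\ge C$, $M=\lceil1/h\rceil$ and $\log N\le d/\log^6d$. Consider any algorithm with error $1/4$ and cost $(g,v)$, and put $K=1+g+\log N$.
\begin{enumerate}
\item[(i)] The total cost satisfies
\[
g+v\ge\frac c{\log^6d}\Big(\sqrt d+\frac dK\Big)\,.
\]
\item[(ii)] If $g\le\sqrt d/\log^3d$, then $v\ge cd/(K\log^5d)$. This remains true when the event $x_i\neq z_i$ in~\eqref{eq:error} is replaced by
\[
\max_m|x_i^m-z_i^m|>\beta\,,\qquad \beta=\frac{c\sqrt{d/K^3}}{\log^3d}\,.
\]
\end{enumerate}
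Both statements hold even if a gradient query reveals all derivatives of $f$ at the query point.
\end{theorem}

Part (ii) covers methods that only stay close to the LMC trajectories, which is the kind of guarantee proved in~\cite{DL}.

The idea of the proof is to perturb $|x|^2/2$ by a random field that varies on the length scale $\sqrt{d/k}$. The bound on the Hessian allows a perturbation of the force of squared size about $d/k$. In unit time a particle crosses about $k$ nearly independent regions of the field. If $k\gg\log N$, no other particle comes near them. A gradient reveals one region, so for $k\gg g$ most regions stay hidden. Yet a true trajectory is correlated with the field in these regions, and the correlation carries about $d/k$ bits of information. Function values must supply these bits.

The main difficulty is that an exact answer is a real number and the field is analytic, so a query could in principle reveal much more. We prevent this by rebuilding the field from slightly noisy Taylor polynomials.

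Combining the two theorems gives the trade-off announced above.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:lower}, the least total cost of an algorithm with error $1/4$ and gradient cost at most $g$ is
\[
\sqrt d+\frac d{1+g+\log N}\,,
\]
up to a factor $C\log^6(d/h)$ in either direction.
\end{corollary}
For the upper bound, run Algorithm~\ref{alg:main} with the budget $\min\{g,\sqrt d\}$.

\section{Examples}\label{sec:examples}
We read off three cases of Corollary~\ref{cor:main}, suppressing powers of $\log(d/h)$.

\textbf{Example 1: one particle.} For $1\le g\le\sqrt d$ the optimal total cost is $d/g$. There is thus a full range of methods between zeroth and first order, and along it the product of the two costs is $d$. For instance, $d^{1/4}$ gradients must be accompanied by $d^{3/4}$ function values. The same holds for every ensemble of polynomial size.

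\textbf{Example 2: no gradients.} The optimal cost is $\sqrt d+d/(1+\log N)$ function values. A gradient-free ensemble matches the best first order cost once $\log N$ reaches about $\sqrt d$, and not before.

\textbf{Example 3: gradients only.} If every query is charged as a gradient, the optimal cost is $\sqrt d$ for all $N$ in our range. The smallest possible fraction of LMC steps that use a gradient is then $h\sqrt d$, and a single particle attains it.

\section{Proof of theoretical results}\label{sec:proof}
We use Gaussian concentration, Gaussian hypercontractivity, L\'evy's maximal inequality and Dudley's entropy bound in their standard forms~\cite{LT}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
The theorem follows from two lemmas.

\begin{lemma}\label{lem:block}
There is $c_0>0$ with the following property. Suppose that $q\ge\max\{2,\log_2(2n)\}$ and
\begin{equation}\label{eq:hyp}
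D\ge\sqrt d\,,\qquad|\nabla f(y)-b|^2\le D\,,\qquad|b|^2\le D^3\,,\qquad nh\le\frac{c_0}{q^2D}\,.
\end{equation}
If $\eta$ is small enough in terms of $d,n,h,q,D,L$, then the output of $\textsc{Correct}(y,b,n,h)$ is within $C2^{-q/2}$ in total variation of $n$ LMC steps from $y$.
\end{lemma}

\begin{lemma}\label{lem:train}
The training in \textup{(c)} can be done with $(dM/\epsilon)^{Ck}$ value queries so that, with probability at least $1-\epsilon/3$,
\[
\EE_z|\nabla f(z^m)-b_m(z^m)|^2\le Cd/k\qquad\text{for all }m<M\,.
\]
Here $z$ is an LMC trajectory independent of the training.
\end{lemma}

The map $x\mapsto x-h\nabla f(x)$ fixes $0$ and is $(1-\mu h)$-Lipschitz. By~\eqref{eq:lmc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
\omega\mapsto z^m\ \text{ is $\sqrt{1+2/\mu}$-Lipschitz}\,,\qquad \EE|z^m|^2\le(1+2/\mu)d\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
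We start with the cost. Gradients are used only in (b), where $g\ge2$, and each particle needs at most $gT/2+1\le gT$ of them. By the choice of $k$, training takes at most $N$ values. Each particle makes at most $3T/s_*$ calls of Algorithm~\ref{alg:block}, and by Lemma~\ref{lem:coin} each call takes at most $16e^2$ values in expectation. Hence $v\le1+Cq^2D$. Since $K'\ge c(1+g+\log N)/q$, this is the stated bound.

For the error, condition on the training, if there is one, and suppose that it succeeded. Let $z$ be a true trajectory. By~\eqref{eq:lip}, Gaussian concentration and a union bound, with probability at least $1-\epsilon/3$ we have
\[
|z^m|^2\le Cqd\,,\qquad |z^m-z^{m'}|^2\le Cqd\,(m-m')h\quad\text{whenever }0\le(m-m')h\le1\,.
\]
In case (c) we may also include $|\nabla f(z^m)-b_m(z^m)|^2\le C(d/k+q)$ in this event, because $\nabla f-b_m$ is $2L$-Lipschitz. In case (b) the gradient in use has age at most $2/g\le1$. So in all three cases the predictions computed along $z$ satisfy~\eqref{eq:hyp}, if the constant in $D$ is large enough.

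Couple the algorithm with $z$ call by call, using Lemma~\ref{lem:block}. When $s_*<h$, note that the sum of $n'$ independent displacements with law $\mathcal N(-\frac h{n'}\nabla f(y),\frac{2h}{n'}I_d)$ is exactly one LMC displacement from $y$. Including the failure of the training, a particle differs from its LMC trajectory with probability at most
\[
\frac{2\epsilon}3+CTq^2D\,2^{-q/2}\le\epsilon\,,
\]
if the constant in $q$ is large enough. Given the training, we couple the particles independently. The $z_i$ are then independent LMC trajectories.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $s=nh\le1/D$. Norms are taken over the proposal and $(I,U,\zeta)$. For $j'\le j$ and $t=(j-j')h$,
\[
\|e_j-e_{j'}\|_{2q}\le C\big(t|b|+\sqrt{tqd}\big)\le CD\sqrt{tq}\,.
\]
The vector $\Xi_j$ is Gaussian with covariance at most $w_jI_d$, and it is independent of $e_j-e_{j-w_j}$. The three terms of~\eqref{eq:hat} therefore have $L^q$ norms at most
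\[
C\sqrt{sqD}\,,\qquad Ch\bar w\,qD\le Csq^2D\,,\qquad Csq(D+sqD^2)\,.
\]
For small $c_0$ this gives $\|\widehat\Lambda\|_q\le1/2$, and so
\[
\EE\big|\widehat\Lambda-[\widehat\Lambda]\big|^2\le\EE|\widehat\Lambda|^q\le2^{-q}\,.
\]
Finite differences change $\widehat\Lambda$ by $O(\eta)$ in $L^2$, uniformly under~\eqref{eq:hyp}. Choose $\eta$ so that this change is at most $2^{-q/2}$. Jensen's inequality then gives $\|\Lambda-\bar\Lambda\|_2\le2\cdot2^{-q/2}$.

By Lemma~\ref{lem:coin} it remains to bound $\EE e^{2\Lambda}$. Write $\Lambda=X-V/2$ with $V=\frac h2\sum_{j<n}|e_j|^2$. Since $e_j$ depends only on $\xi^0,\dots,\xi^{j-1}$, we have $\EE e^{4X-8V}=1$. By the Cauchy--Schwarz and Jensen inequalities,
\[
(\EE e^{2\Lambda})^2\le\EE e^{6V}\le\max_j\EE e^{3s|e_j|^2}\,.
\]
Finally, $|e_j|^2\le C(D+s|\gamma_j|^2)$ for a standard Gaussian vector $\gamma_j$. As $sD\le c_0$ and $s^2d\le c_0^2$, the last expectation is bounded by a constant.
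\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Let $d'=d(M+1)$ and $H_m(\omega)=(z^m,\nabla f(z^m))$. By~\eqref{eq:lip}, $H_m$ is $C$-Lipschitz and $\EE|H_m|^4\le Cd^2$. For a scalar function $\phi$ with Hermite components $\phi_j$, one has $\EE|\nabla\phi|^2=\sum_jj\|\phi_j\|_2^2$. Applying this to the $2d$ coordinates of $H_m$, we see that its part of degree above $k$ has squared norm at most $Cd/k$.

There are at most $(d'+1)^k$ normalized Hermite polynomials of degree at most $k$. By hypercontractivity each has squared $L^4$ norm at most $3^k$. Estimating their coefficients by averages over $n$ pilot trajectories therefore gives a total expected squared error of at most $Cd(3d'+3)^k/n$. Take $n=\lceil CkM(3d'+3)^k/\epsilon\rceil$. By Markov's inequality, with probability at least $1-\epsilon/3$,
\[
\|\widehat Z_m-z^m\|_2+\|\widehat F_m-\nabla f(z^m)\|_2\le C\sqrt{d/k}\qquad\text{for all }m<M\,.
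\]
A pilot trajectory takes $M(d+1)$ values. Its finite difference error tends to $0$ with the difference step, uniformly in $\omega$ and $f$, so it can be absorbed. The total is $(dM/\epsilon)^{Ck}$ queries.

The map $\nabla f$ is a competitor in~\eqref{eq:fit}, with value at most $C\sqrt{d/k}$. Therefore
\[
\|b_m(z^m)-\nabla f(z^m)\|_2\le L\|z^m-\widehat Z_m\|_2+\|b_m(\widehat Z_m)-\widehat F_m\|_2+\|\widehat F_m-\nabla f(z^m)\|_2\le C\sqrt{d/k}\,.\qedhere
\]
\end{proof}

\subsection{A random potential}\label{sec:hard}
From now on $d$ is large, $\lambda=\log d$, and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters. Let $A$ be a large constant, chosen after all others in the construction. Let $k$ be a real number with
\begin{equation}\label{eq:range}
A(\lambda+\log N)\le k\le\frac d{A\lambda^4}\,,\qquad\text{and put}\qquad \ell=\sqrt{d/k}\,,\quad R=20\ell\sqrt\lambda\,.
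\end{equation}
Note that $1\le\ell\le\sqrt d$ and $4R\le\sqrt d/2$. Let $G$ be the centered Gaussian field on $\RR^d$ with covariance $\exp(-|x-y|^2/(2\ell^2))$. For each $x$, the vector
\[
\Gamma(x)=\ell\,\nabla G(x)/\sqrt d
\]
has law $\mathcal N(0,I_d/d)$.

We need a partition of unity with small overlap. Put $\delta=d^{-12}$. Consider the $d+1$ tilings of $\RR^d$ by cubes of side $\delta$ centered at the points of
\[
\delta\Big(\mathbb Z^d+\frac t{d+1}(1,\dots,1)\Big)\,,\qquad t=0,\dots,d\,.
\]
A given coordinate of $x$ is at distance less than $\delta/(2d+2)$ from a wall for at most one $t$. So for some $t$ this happens for no coordinate.

Choose a smooth $\psi:\RR\to[0,1]$ with compact support in $(-\frac12,\frac12)$, equal to $1$ for $|u|\le\frac12-\frac1{2d+2}$, and with $|\psi^{(j)}|\le Cd^j$ for $j\le2$. For a center $\alpha$ of any of the tilings, set
\[
\psi_\alpha(x)=\prod_{i=1}^d\psi\big((x_i-\alpha_i)/\delta\big)\,,\qquad\varphi_\alpha=\psi_\alpha\Big/\sum_{\alpha'}\psi_{\alpha'}\,.
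\]
The denominator lies between $1$ and $d+1$. Every point lies in at most $d+1$ supports, and $\|\nabla^j\varphi_\alpha\|\le C(d^3/\delta)^j=Cd^{15j}$ for $j\le2$. We keep only the $e^{O(d\lambda)}$ centers whose cubes meet the ball $|x|\le4\sqrt d$.

Let $\cJ_\alpha$ be the \emph{jet} of $G$ at $\alpha$, the vector of its partial derivatives of orders $0$, $1$ and $2$. It has at most $d^2$ entries. Put
\[
Y_\alpha=\cJ_\alpha+\rho W_\alpha\,,\qquad\rho=d^{-35}\,,
\]
where the $W_\alpha$ are independent standard Gaussian vectors. Let $P_\alpha$ be the quadratic polynomial with jet $Y_\alpha$ at $\alpha$. Let $\chi$ be a fixed smooth function of $|x|/\sqrt d$, equal to $1$ on $[\frac12,2]$ and to $0$ outside $[\frac14,4]$. For a small constant $\theta>0$, our potential is
\begin{equation}\label{eq:f}
f(x)=\frac{|x|^2}2+r(x)\,,\qquad r=\frac{\theta\ell^2}{\sqrt{d\lambda}}\,\chi\,\widetilde G\,,\qquad\widetilde G=\sum_\alpha\varphi_\alpha P_\alpha\,.
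\end{equation}

\begin{lemma}\label{lem:field}
We have $\EE\max_\alpha|\cJ_\alpha|^2\le d^4$. Moreover, there is an event $\cG$ of probability at least $0.98$ on which $f\in\cF$, $|\nabla r|\le\ell$ and $\|\nabla^2r\|\le1$ everywhere, and
\begin{align}
\ell^j\|\nabla^jG(x)\|&\le C\sqrt{d\lambda}&&\text{for }j\le3,\ |x|\le5\sqrt d\,,\label{eq:sup}\\
\Big|\nabla r(x)-\frac{\theta\ell}{\sqrt\lambda}\Gamma(x)\Big|&\le\frac{\theta\ell}{8\sqrt\lambda}&&\text{for }\tfrac12\sqrt d\le|x|\le2\sqrt d\,.\label{eq:force}
\end{align}
\end{lemma}
\begin{proof}
The spectral measure of $G$ is $\mathcal N(0,\ell^{-2}I_d)$. Hence, for $j\le3$, the process $\ell^j\partial_u^jG(x)$, indexed by $|x|\le5\sqrt d$ and $|u|=1$, has bounded variance, and its increments have $L^2$ norm at most $C(|x-x'|/\ell+|u-u'|)$. Its covering numbers at scale $t\le1$ are at most $(Cd/t)^{2d}$. By Dudley's bound and Gaussian concentration, its supremum has $L^2$ norm at most $C\sqrt{d\lambda}$. This proves the first claim, and it gives~\eqref{eq:sup} with probability at least $0.99$. Also $\max_\alpha|W_\alpha|\le2d$, except with probability $e^{O(d\lambda)-d^2/2}$. Let $\cG$ be the intersection of these two events.

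On the support of $\varphi_\alpha$, Taylor's formula gives, for $j\le2$,
\[
\|\nabla^j(P_\alpha-G)\|\le d(\delta\sqrt d)^{3-j}+C\rho d\le Cd^{-33+15j}\,.
\]
On the ball $|x|\le4\sqrt d$ we have $\widetilde G-G=\sum_\alpha\varphi_\alpha(P_\alpha-G)$. The Leibniz rule gives $\|\nabla^j(\widetilde G-G)\|\le Cd^{-2}$ there for $j\le2$. This proves~\eqref{eq:force}, and it shows that $\widetilde G$ obeys~\eqref{eq:sup} on that ball for $j\le2$. Since $\|\nabla^j\chi\|\le C\ell^{-j}$, we get $|\nabla r|\le C\theta\ell$ and $\|\nabla^2r\|\le C\theta$. Finally $r$ vanishes near $0$, so a small $\theta$ gives the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We now describe the test that true trajectories pass and cheap algorithms fail. Fix an integer $1\le J\le d$ and a number $a>0$, and put
\[
J_0=J\min\Big\{\frac12,\frac a{24\sqrt\lambda}\Big\}\,.
\]
A \emph{record} is a list $(y_j,u_j)_{j<J}$ of points and vectors in $\RR^d$. Its \emph{scores} are
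\[
S_j=\ell\ip{\nabla G(y_j)}{u_j}\,.
\]
A record is \emph{aligned} if $\sum_{j\in E}S_j\ge aJ$ for every set $E$ of indices that omits at most $J_0$ of them. A family of records is \emph{separated} if the following hold:
\begin{itemize}
\item all its vectors have norm at most $C_1$, an absolute constant fixed in Section~\ref{sec:pf-true};
\item points of the same record are at least $4R$ apart;
\item points of different records are at least $\sqrt d/2$ apart.
\end{itemize}

\begin{lemma}\label{lem:queries}
Assume~\eqref{eq:range} and $Ja^2\ge\lambda$. Suppose an algorithm always makes at most $Q_g$ gradient queries and $Q_v$ value queries, with $Q_g+Q_v\le80dN$. Suppose that, when run on the random potential~\eqref{eq:f}, it outputs $N$ records, and that with probability at least $1/3$ there is a separated family of at least $N/2$ aligned records among them. Then
\[
Q_g+N>NJ_0/4\qquad\text{or}\qquad Q_v\ge cNJa^2/\lambda\,.
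\]
\end{lemma}

\begin{lemma}\label{lem:true}
Assume~\eqref{eq:range} and $M=\lceil1/h\rceil$. There are $J\asymp k/\lambda$ and $a\asymp\sqrt d/(k\lambda)$, and a rule independent of $f$ that turns a trajectory into a record, with the following property.

Given $f$, let $z_1,\dots,z_N$ be independent LMC trajectories. There are events $E_0,\dots,E_N$ with $\max_i\PP(\cG\setminus E_i)=o(1)$ such that the following holds on $\cG\cap E_0$. For any trajectories $x_1,\dots,x_N$, the records of those $x_i$ for which $E_i$ holds and
\begin{equation}\label{eq:tol}
\max_m|x_i^m-z_i^m|\le c\sqrt d\,(k\lambda)^{-3/2}
\end{equation}
are aligned and form a separated family.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $g+v\le d$, since otherwise both conclusions are immediate. Fix $k$ as in~\eqref{eq:range}, and suppose that the tolerance in the definition of the error, either $0$ or $\beta$, is at most the right side of~\eqref{eq:tol}.

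Run the algorithm on~\eqref{eq:f}. Stop it, with an arbitrary output, if it asks for more than $Q_g=40gN$ gradients or $Q_v=40vN$ values, or if it meets answers for which it is undefined. On $\cG$ we have $f\in\cF$. Since $T\le2$, the algorithm is then stopped with probability at most $1/10$.

Use the coupling in~\eqref{eq:error}. By Markov's inequality, the probability that $\cG$ holds and more than half of the indices violate $E_i$ or~\eqref{eq:tol} is at most $1/2+o(1)$. So the hypothesis of Lemma~\ref{lem:queries} holds with probability at least $0.98-0.1-0.5-o(1)\ge1/3$. We have
\[
Ja^2\asymp\frac d{k\lambda^3}\,,\qquad J_0\asymp\min\Big\{\frac k\lambda,\frac{\sqrt d}{\lambda^{5/2}}\Big\}\,,
\]
and $Ja^2\ge\lambda$ by~\eqref{eq:range}. We conclude that
\begin{equation}\label{eq:dich}
1+g\ge c\min\Big\{\frac k\lambda,\frac{\sqrt d}{\lambda^{5/2}}\Big\}\qquad\text{or}\qquad v\ge\frac{cd}{k\lambda^4}\,.
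\end{equation}

For (ii), take $k=A'\lambda K$ with a large constant $A'\ge A$. This satisfies~\eqref{eq:range} because $K\le2d/\lambda^6$, and the right side of~\eqref{eq:tol} is of the order of $\sqrt{d/K^3}/\lambda^3$. The first alternative in~\eqref{eq:dich} is false, so the second holds.

For (i), first regard every query as a gradient query, so that the cost is $(g+v,0)$. Then~\eqref{eq:dich} with $k=d/(A\lambda^4)$ gives $g+v\ge c\sqrt d/\lambda^{5/2}$. The term $d/K$ follows from (ii) if $g\le\sqrt d/\lambda^3$. Otherwise $g\ge d/(g\lambda^6)\ge d/(K\lambda^6)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:queries}}
We replace the exact oracle by a noisy one, remove the function values by a change of measure, and show that the gradients alone are not enough.

\medskip
\emph{Step 1: a noisy oracle.} A query at $x$ \emph{touches} the centers $\alpha$ with $x\in\operatorname{supp}\varphi_\alpha$. Their vectors $Y_\alpha$ determine $f$ near $x$, and hence all its derivatives at $x$. The value $f(x)$ is a known affine function of them.

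Link two queries if they touch a common center. Call a connected component of the queries made so far \emph{open} if it contains a gradient query, and \emph{closed} otherwise. After each query we \emph{disclose} $Y_\alpha$ for every center touched by an open component. This can only help the algorithm.

At each time, the information obtained is the orthogonal projection of $Y=(Y_\alpha)$ onto a subspace $\mathcal V$. This subspace is spanned by the coordinates of the disclosed centers and by the coefficient vectors of the value queries in closed components. Different components use disjoint sets of coordinates. A new query enlarges $\mathcal V$ by an orthogonal summand $\mathcal U$, and there are two cases.
\begin{itemize}
\item The component of the query is closed. Then $\mathcal U$ is zero, or it is spanned by a unit vector $e$ supported on centers touched by value queries.
\item The component is open. Then $\mathcal U$ lies within the coordinates of the newly disclosed centers.
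\end{itemize}

Write $\cJ=(\cJ_\alpha)$. Given $G$ and the past, the projection of $(W_\alpha)$ onto $\mathcal V^\perp$ is standard Gaussian, by induction on the queries. So the new information can be generated with \emph{fresh} noise. In the first case we supply the \emph{scalar answer} $\ip e\cJ+\rho\gamma$. In the second we draw a \emph{noisy jet} $\cJ_\alpha+\rho\gamma_\alpha$ for each newly disclosed center, and we supply the projection of these jets onto $\mathcal U$. Here $\gamma$ and $\gamma_\alpha$ are fresh standard Gaussians. The joint law of $G$, the queries and the output is unchanged.

Let $\PP$ denote the law of this experiment. Its \emph{transcript} consists of the randomness of the algorithm, the scalar answers and the noisy jets.

\medskip
\emph{Step 2: few points are near disclosed centers.} Assume $Q_g+N\le NJ_0/4$. Call a point of a record \emph{spoiled} if a disclosed center lies within distance $R$ of it. Linked queries are at most $\delta\sqrt d$ apart. So the open ball of radius $2R$ around a spoiled point contains either a gradient query or a chain of at least $R/(2\delta\sqrt d)\ge d^{11}$ queries.

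In a separated family these balls are disjoint. Such a family therefore has at most $Q_g+80Nd^{-10}\le NJ_0/4$ spoiled points, and at most $N/4$ of its records have more than $J_0$ of them.

For $I\subset\{1,\dots,N\}$, let $S(I)$ be the sum of the scores at the unspoiled points of the records in $I$. Let $\cE$ be the event that all entries of all noisy jets are at most $2d$ in absolute value, and that
\[
S(I)\ge NJa/4\qquad\text{for some separated family }I\,.
\]
The noisy jets have at most $80dN(d+1)d^2\le Nd^5$ entries in total. By~\eqref{eq:sup}, the bound on these entries fails with probability at most $0.02+o(1)$. The hypothesis of the lemma and the definition of alignment now give
\begin{equation}\label{eq:P}
\PP(\cE)\ge1/4\,.
\end{equation}

\medskip
\emph{Step 3: removing the function values.} Let $\mathbb Q$ be the law of the same experiment with each scalar answer replaced by an independent $\mathcal N(0,d^{10})$ variable. Given $G$ and the past, one scalar answer contributes
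\[
\mathrm{KL}\big(\mathcal N(\ip e\cJ,\rho^2)\,\|\,\mathcal N(0,d^{10})\big)\le40\lambda+d^{-10}\ip e\cJ^2
\]
to the relative entropy of $\PP$ with respect to $\mathbb Q$. The successive vectors $e$ are orthonormal, and together they are supported on at most $(d+1)Q_v$ centers. By the chain rule, Bessel's inequality and Lemma~\ref{lem:field},
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP\,\|\,\mathbb Q)\le40\lambda Q_v+d^{-10}(d+1)Q_v\,d^4\le41\lambda Q_v\,.
\end{equation}

\medskip
\emph{Step 4: the noisy jets are not enough.} Work under $\mathbb Q$ and condition on the transcript. This fixes the records and the spoiled points. Let $\mathbf y$ be the vector of all noisy jets, and suppose its entries are at most $2d$ in absolute value. Fix a separated family $I$. Then $S(I)$ is a fixed linear functional of $G$.

Each center was chosen from earlier jets and from randomness independent of $G$. Hence the conditional law of $G$ is the usual Gaussian posterior for fixed observation points; see~\cite{TWW}. So $S(I)$ is conditionally Gaussian. Its variance is at most the prior variance of the functional, and its mean is
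\[
\kappa^\top(\Sigma+\rho^2\,\mathrm{Id})^{-1}\mathbf y\,.
\]
Here $\Sigma$ is the prior covariance of the disclosed jets, and $\kappa$ is their prior covariance with the functional.

Differentiate the covariance of $G$, and use $\ell\ge1$. The covariance of a score with another score, or with an entry of a jet, at distance $t\ell$ is at most
\[
C(1+t)^3e^{-t^2/2}\le Ce^{-t^2/4}
\]
in absolute value. This is at most $Cd^{-100}$ at distances at least $R$. By~\eqref{eq:range}, it is at most $Ce^{-k/64}\le Cd^{-100}/N$ at distances at least $\sqrt d/4$. It follows that the prior variance is at most $CNJ$.

A disclosed center is farther than $R$ from every unspoiled point. Moreover, at most one record of $I$ has a point at distance less than $\sqrt d/4$ from it. So each entry of $\kappa$ is at most $CJd^{-100}\le d^{-98}$ in absolute value. The conditional mean is therefore at most
\[
\rho^{-2}|\kappa||\mathbf y|\le d^{70}\cdot Nd^5\cdot d^{-98}\cdot2d\le NJa/8\,,
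\]
where we used $Ja\ge\sqrt{Ja^2}\ge1$. The Gaussian tail bound and a union bound over $I$ give
\begin{equation}\label{eq:Q}
\mathbb Q(\cE)\le2^Ne^{-cNJa^2}\le e^{-cNJa^2/2}\,.
\end{equation}

For any event, $\PP(\cE)\log(1/\mathbb Q(\cE))\le\mathrm{KL}(\PP\,\|\,\mathbb Q)+\log2$. Inserting~\eqref{eq:P}, \eqref{eq:KL} and~\eqref{eq:Q}, and recalling that $Ja^2\ge\lambda$ is large, we obtain $Q_v\ge cNJa^2/\lambda$.\qed

\subsubsection{Proof of Lemma~\ref{lem:true}}\label{sec:pf-true}
Let $\theta_1$ be small in terms of $\theta$, and let $A_0$ be a large absolute constant. By $h\le1/d$ and~\eqref{eq:range}, there are integers $1\le n_0\le n_1$ with
\[
\tau=n_0h\in\Big[\frac{\theta_1}{k\lambda},\frac{2\theta_1}{k\lambda}\Big]\,,\qquad\Delta=n_1h\in\Big[\frac{A_0\lambda}k,\frac{2A_0\lambda}k\Big]\,,\qquad\Delta\le1\,.
\]
Set $J=\lfloor1/\Delta\rfloor$, $a=\theta\ell\sqrt{\tau/\lambda}/64$ and $m_j=jn_1$. The record of a trajectory $x$ is
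\[
y_j=x^{m_j}\,,\qquad u_j=\frac{(1-h)^{n_0}x^{m_j}-x^{m_j+n_0}}{\sqrt{\tau d}}\,,\qquad j<J\,.
\]
We first study the records of the true trajectories.

\medskip
\emph{Step 1: geometry.} Let $E_0$ be the event that, for all particles and all $j$,
\begin{equation}\label{eq:geo}
\frac12\le\frac{|y_j|}{\sqrt d}\le2\,,\qquad\frac12\le|\Gamma(y_j)|\le2\,,\qquad\max_{i\le n_0}|z^{m_j+i}-y_j|\le C\sqrt{\tau d}\,,
\end{equation}
that points of one record are at least $5R$ apart, and that points of different records are at least $\sqrt d$ apart. On $E_0$ the vectors $u_j$ are bounded by an absolute constant, which we call $C_1-1$.

Consider first the law $\PP_0$ under which the chains use the potential $|x|^2/2$ and are independent of $G$. Their coordinates are independent centered Gaussian processes with variances in $[1,1+h]$. The coordinates of $y_j-y_{j'}$ have variance at least $c\Delta$ for $j\neq j'$ in one record, and at least $2$ for different records. Also $\Delta d\ge A_0\lambda\ell^2=A_0R^2/400$. Gaussian concentration, together with L\'evy's inequality for the maximum, shows that each single condition in $E_0$ fails with $\PP_0$-probability at most $Ce^{-cd}$.

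On $\cG$, the law of one true trajectory has a density with respect to the Gaussian chain, of the form~\eqref{eq:Lambda} with $\nabla r$ in place of $e_j$. Its second moment is at most $\exp(T\sup|\nabla r|^2/2)\le e^{\ell^2}$. Each condition in $E_0$ involves at most two trajectories. The Cauchy--Schwarz inequality and a union bound give
\[
\PP(\cG\setminus E_0)\le CN^2J^2e^{\ell^2-cd/2}=o(1)\,,
\]
because $\ell^2$ and $\log N$ are $o(d)$.

\medskip
\emph{Step 2: alignment.} For a true trajectory,
\begin{equation}\label{eq:u}
\sqrt{\tau d}\,u_j=\sum_{i<n_0}(1-h)^{n_0-1-i}\Big(h\nabla r(z^{m_j+i})-\sqrt{2h}\,\xi^{m_j+i}\Big)\,,
\end{equation}
and the weights lie in $[\frac12,1]$. We have $\sqrt{\tau d}\le\ell\sqrt{2\theta_1/\lambda}$. On $\cG\cap E_0$, the bounds~\eqref{eq:force} and~\eqref{eq:geo} and $\|\nabla^2r\|\le1$ therefore give, for small $\theta_1$,
\[
\Big|\nabla r(z^{m_j+i})-\frac{\theta\ell}{\sqrt\lambda}\Gamma(y_j)\Big|\le\frac{\theta\ell}{4\sqrt\lambda}\,,\qquad\text{and so}\qquad\ip{\Gamma(y_j)}{\nabla r(z^{m_j+i})}\ge\frac{\theta\ell}{8\sqrt\lambda}\,.
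\]
Since $S_j=\sqrt d\,\ip{\Gamma(y_j)}{u_j}$, we obtain
\[
S_j\ge4a+\zeta_j\,,
\]
where $\zeta_j$ is the contribution of the noise in~\eqref{eq:u}, redefined to be $0$ if $|\Gamma(y_j)|>2$.

Given $G$, $f$ and the trajectory up to step $m_j$, the variable $\zeta_j$ is centered Gaussian with variance at most $8$. The time windows are disjoint, so the $\zeta_j$ are martingale differences. Let $E_i$ be the event that, for particle $i$,
\[
\max_j|\zeta_j|\le6\sqrt\lambda\,,\qquad\Big|\sum_j\zeta_j\Big|\le aJ/4\,.
\]
It fails with probability at most $2Jd^{-9/4}+128/(Ja^2)=o(1)$.

\medskip
\emph{Step 3: nearby trajectories.} Let $\beta'$ be the right side of~\eqref{eq:tol}. Passing from $z_i$ to $x_i$ moves each $y_j$ by at most $\beta'\le\ell$, and each $u_j$ by at most $2\beta'/\sqrt{\tau d}\le1$. So the new records form a separated family. By~\eqref{eq:sup} and~\eqref{eq:geo}, each score changes by at most
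\[
\frac{4\beta'}{\sqrt\tau}+\frac{C\sqrt{d\lambda}\,\beta'}\ell\le C\beta'\sqrt{k\lambda}\le a\,,
\]
if the constant in~\eqref{eq:tol} is small. For a set $E$ that omits at most $J_0$ indices, the new scores then satisfy
\[
\sum_{j\in E}S_j\ge\frac{3aJ}2-\frac{aJ}4-6\sqrt\lambda\,J_0\ge aJ\,.
\]
Thus the new records are aligned.\qed

\appendix
\section{The underdamped dynamics}\label{app:kinetic}
Lemma~\ref{lem:queries} does not refer to LMC, so it applies to other dynamics. Consider
\begin{equation}\label{eq:kinetic}
\rd X_t=V_t\rd t\,,\qquad\rd V_t=-\nabla f(X_t)\rd t-V_t\rd t+\sqrt2\rd B_t\,,\qquad(X_0,V_0)\sim\mathcal N(0,I_{2d})\,.
\end{equation}
A trajectory now means $(X_t,V_t)$ at the times $t=0,\frac1d,\dots,1$. Cost and error are defined as before, with $T=1$.

\begin{theorem}
Let $d\ge C$ and $\log N\le cd^{2/3}$. Every algorithm that reproduces $N$ trajectories of~\eqref{eq:kinetic} with error $1/4$ has
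\[
g+v\ge c\,d^{1/3}/\log^2d\,.
\]
\end{theorem}
\begin{proof}
Use the potential~\eqref{eq:f} with $k=d^{2/3}$, which satisfies~\eqref{eq:range}. Let $\tau$ and $\Delta$ be the numbers $\theta_1/\sqrt{k\lambda}$ and $A_0\sqrt{\lambda/k}$, rounded up to multiples of $1/d$. As before, put $J=\lfloor1/\Delta\rfloor$ and $a=\theta\ell\sqrt{\tau/\lambda}/64$. Then
\[
J\asymp d^{1/3}\lambda^{-1/2}\,,\qquad a\asymp\lambda^{-3/4}\,,\qquad Ja^2\ge\lambda\,,\qquad J_0\asymp d^{1/3}\lambda^{-7/4}\,.
\]

Let $t_j=j\Delta$. Let $\bar V_j$ be the velocity reached after time $\tau$ by the linear flow $\dot x=v$, $\dot v=-x-v$ started at $(X_{t_j},V_{t_j})$. Define the record by
\[
y_j=X_{t_j}\,,\qquad u_j=\frac{\bar V_j-V_{t_j+\tau}}{\sqrt{\tau d}}\,.
\]
Variation of constants gives the analogue of~\eqref{eq:u}:
\[
\sqrt{\tau d}\,u_j=\int_{t_j}^{t_j+\tau}w(t_j+\tau-t)\big(\nabla r(X_t)\rd t-\sqrt2\rd B_t\big)\,.
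\]
Here $w$ is the velocity-to-velocity entry of the linear flow. It lies in $[\frac12,1]$ on $[0,\tau]$ for large $d$.

For $r=0$ the process is stationary and Gaussian, with independent coordinate pairs. The coordinates of $X_t-X_{t'}$ have variance at least $c|t-t'|^2$ for $t,t'\in[0,1]$, and $\Delta^2d\ge A_0^2\lambda\ell^2$. The coordinates of $u_j$ have variance at most $2/d$. By Jensen's inequality,
\[
\EE\exp\Big(\frac1{4\tau}\int_{t_j}^{t_j+\tau}|V_t|^2\rd t\Big)\le2^{d/2}\,.
\]
Hence each condition of Step 1 in Section~\ref{sec:pf-true} again fails with probability at most $Ce^{-cd}$, once the last condition in~\eqref{eq:geo} is replaced by
\[
|u_j|\le C\,,\qquad\max_{t_j\le t\le t_j+\tau}|X_t-y_j|\le C\tau\sqrt d\le C\theta_1\ell/\sqrt\lambda\,.
\]

By Girsanov's theorem, on $\cG$ the density of the true law with respect to the law for $r=0$ has second moment at most $e^{\ell^2}$. So Steps 1 and 2 of Section~\ref{sec:pf-true} apply as written, with sums replaced by integrals. They give the conclusion of Lemma~\ref{lem:true} for the present $J$ and $a$, with~\eqref{eq:tol} replaced by $x_i=z_i$.

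Now regard every query as a gradient query and argue as in the proof of Theorem~\ref{thm:lower}. Lemma~\ref{lem:queries} with $Q_v=0$ gives $40(g+v)+1>J_0/4$, which proves the claim.
\end{proof}

\end{document}
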